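# A DIRECT PROOF OF STRONG CONVERGENCE TO COMMON ZEROS OF ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

*We give a short, self-contained proof of a theorem of Nandal and Chugh on the Halpern iteration for products of resolvents. The setting is a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and finitely many accretive operators that satisfy a range condition and have a common zero. The anchoring parameters tend to zero and have divergent sum, and the resolvent parameters are bounded away from zero. The limit is obtained as the minimizer of one convex function built from weighted means of the iterates. Neither Reich's theorem on the implicit path nor Maingé's two-case argument is used, and the existence of the sunny nonexpansive retraction is part of the conclusion. The same proof covers the relaxed Hilbert space scheme, whenever it is well defined, and the convex feasibility problem.*

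**Keywords:** Accretive operator, common zero, Halpern iteration, asymptotic center, sunny nonexpansive retraction.
**MSC2010:** 47H06, 47H09, 47J25.

## 1. Introduction

Many problems of nonlinear analysis, the convex feasibility problem among them, ask for a common zero of accretive operators $A_1,\dots,A_m$. Since the zeros of an accretive operator are the fixed points of its resolvents, such problems can be treated by iteration. A standard way to obtain convergence in norm, due to Halpern [6], is to move each iterate slightly towards a fixed anchor $u$. For products of resolvents this gives
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{m,n}\cdots J_{1,n}x_n,\qquad J_{i,n}=(I+r_{i,n}A_i)^{-1}. \tag{1}$$
Kim and Tuyen studied (1) for $m=2$ in [7]. In [8] they studied the following relaxed scheme in a Hilbert space:
$$\begin{cases}y_n^0=x_n,\\ y_n^i=(1-\beta_{i,n})y_n^{i-1}+\beta_{i,n}J_{i,n}y_n^{i-1},\quad i=1,\dots,m,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n^m.\end{cases}\tag{2}$$
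Both papers restrict the variation of the parameters. Nandal and Chugh [12] removed these restrictions. Their main result, [12, Theorem 3.1], concerns operators with a common zero and a range condition in a uniformly convex and uniformly smooth space. It gives strong convergence of (1) when

(i) $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$;

(ii) $r_{i,n}\ge\varepsilon$ for some $\varepsilon>0$ and all $i,n$.

The case $m=1$ is due to Aoyama and Toyoda [1]. The shortest route to the general case that we know of goes through their theorem on strongly nonexpansive sequences [2, Theorem 3.1], which extends work of Saejung [14]. The proofs in [2] and [12] rest on the same three ingredients.

- The first is Reich's theorem [13, 17]. For an auxiliary nonexpansive mapping $W$, the implicit path $z_t=tu+(1-t)Wz_t$ converges to a point $z$ as $t\downarrow0$.
- The second is a comparison with this path, as in [16]. It shows that every bounded sequence with $v_n-Wv_n\to0$ satisfies
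$$\limsup_{n\to\infty}\langle u-z,J(v_n-z)\rangle\le0. \tag{3}$$
- The third is Maingé's lemma [10]. The iterates are not known beforehand to satisfy $x_n-Wx_n\to0$, so one separates two cases and applies (3) along selected indices. This step can be packaged as a lemma on real sequences [15].

Two questions suggest themselves.

(a) Can the limit be found from the iterates alone, without the implicit path?

(b) Can the whole sequence be treated at once, without selecting indices?

We show that both can be done under the hypotheses of [12, Theorem 3.1]. We average the numbers $\|x_{n+1}-v\|^2$ with the weights generated by $\{\alpha_n\}$ and call the upper limit of these averages $\Phi(v)$. The displacements caused by the resolvents vanish on average, so the minimizer $z$ of $\Phi$ is a common zero. Moving $z$ towards $u$ would decrease $\Phi$ unless $\Phi(z)=0$, and the inequality that shows this also gives $x_n\to z$.

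Several of our tools are classical. Asymptotic centers go back to Edelstein [5]. The device of minimizing an asymptotic squared distance and perturbing the minimizer towards $u$ comes from the proofs of Reich's theorem [13, 17, 11]; see the account in [9], which also exploits uniform convexity. There it is applied to the implicit path and produces a convergent subsequence. What we believe to be new is its application to the weighted means of the explicit iterates, where it gives convergence of the whole sequence.

The contribution is the proof. We need only uniform Gâteaux differentiability in place of uniform smoothness, but this generality can also be reached through [2, Corollary 3.4].

## 2. Preliminaries

Let $X$ be a real Banach space with normalized duality mapping
$$Jx=\{f\in X^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$
The space is *uniformly convex* if $x_k-y_k\to0$ whenever $x_k,y_k$ are unit vectors with $\|x_k+y_k\|\to2$. Its norm is *uniformly Gâteaux differentiable* if, for each $h\in X$, the limit
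$$\lim_{t\to0}\frac{\|x+th\|-\|x\|}{t}$$
exists uniformly for $\|x\|=1$. In that case $J$ is single valued and the limit equals $\langle h,Jx\rangle$. Every uniformly smooth space has such a norm, and we assume from now on that $X$ has one.

An operator $A\subset X\times X$ is *accretive* (*monotone*, in a Hilbert space) if $\langle\xi-\xi',J(y-y')\rangle\ge0$ whenever $\xi\in Ay$ and $\xi'\in Ay'$. For $r>0$ its resolvent $J_r^A=(I+rA)^{-1}$ is a single valued mapping from $R(I+rA)$ onto $D(A)$. A retraction $Q$ from $C$ onto $S\subset C$ is *sunny* if $Q(Qx+\lambda(x-Qx))=Qx$ whenever $\lambda\ge0$ and the argument lies in $C$.

Let $\{\alpha_n\}$ satisfy (i). For a bounded real sequence $b=\{b_n\}$ put
$$M_0b=0,\qquad M_{n+1}b=(1-\alpha_n)M_nb+\alpha_nb_n,\qquad L(b_n)=\limsup_{n\to\infty}M_nb. \tag{4}$$
For example, $\alpha_n=1/(n+2)$ gives $M_nb=(b_0+\dots+b_{n-1})/(n+1)$. Each $M_n$ is linear and positive, and $|M_nb|\le\sup_k|b_k|$. Hence $L$ is finite, monotone, subadditive and positively homogeneous.

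The first lemma is a variant of a familiar one of Xu [19].

**Lemma 2.1.** *Let $\{a_n\},\{b_n\},\{c_n\}$ be bounded real sequences.*

(a) *$\liminf b_n\le L(b_n)\le\limsup b_n$.*

(b) *If $a_n,c_n\ge0$ for all $n$, and $a_{n+1}+\alpha_nc_n\le(1-\alpha_n)a_n+\alpha_nb_n$ for all large $n$, then*
$$\limsup a_n\le L(b_n)\qquad\text{and}\qquad L(c_n)\le L(b_n).$$

*Proof.* If $s_{n+1}\le(1-\alpha_n)s_n$ for $n\ge N$, then $s_n\le s_N\prod_{k=N}^{n-1}(1-\alpha_k)\to0$, so $\limsup s_n\le0$. For (a), apply this to $s_n=M_nb-\lambda$ with $\lambda>\limsup b_n$, and to $s_n=\lambda-M_nb$ with $\lambda<\liminf b_n$. For (b), apply it to $s_n=a_n+M_nc-M_nb$ and use $a_n\ge0$, $M_nc\ge0$. □

By (a) and subadditivity,
$$L(b_n)\le L(c_n)+\limsup(b_n-c_n). \tag{5}$$

The remaining three lemmas are known; see [18] for Lemma 2.2(a), [3] for Lemma 2.3 and [4] for Lemma 2.4(a). We include the proofs to show that they hide nothing.

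**Lemma 2.2.** *Let $R>0$.*

(a) *If $X$ is uniformly convex, there is a nondecreasing function $g_R:[0,2R]\to[0,\infty)$, positive on $(0,2R]$, such that*
$$\Big\|\frac{x+y}2\Big\|^2\le\frac12\|x\|^2+\frac12\|y\|^2-g_R(\|x-y\|)\qquad(\|x\|,\|y\|\le R).$$

(b) *For each $h\in X$,*
$$\omega(t):=\sup_{\|x\|\le R}\Big|\frac{\|x+th\|^2-\|x\|^2}{t}-2\langle h,Jx\rangle\Big|\to0\quad\text{as }t\downarrow0.$$
*In particular, $x\mapsto\langle h,Jx\rangle$ is continuous.*

*Proof.* (a) Let $g_R(s)$ be the infimum of $\frac12\|x\|^2+\frac12\|y\|^2-\|\frac{x+y}2\|^2$ over $\|x\|,\|y\|\le R$ with $\|x-y\|\ge s$. This expression is at least $\frac14(\|x\|-\|y\|)^2$. If $g_R(s)=0$ for some $s>0$, there are therefore $x_k,y_k$ with $\|x_k-y_k\|\ge s$ such that $\|x_k\|$, $\|y_k\|$ and $\|\frac{x_k+y_k}2\|$ have a common limit, which is at least $s/2$. After normalization this contradicts uniform convexity.

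(b) Fix $\eta\in(0,R)$. By homogeneity, $\|x+th\|=\|x\|+t\langle h,Jx\rangle/\|x\|+o(t)$ uniformly for $\eta\le\|x\|\le R$. Squaring gives the required estimate on this set. For $\|x\|\le\eta$ the quantity under the supremum is at most $\|h\|(4\eta+t\|h\|)$, and $\eta$ is arbitrary. Finally, $\langle h,Jx\rangle$ is a limit of continuous functions of $x$, uniformly on each ball. □

**Lemma 2.3.** *Let $C\subset X$ be convex and $\emptyset\ne S\subset C$. Suppose that for each $u\in C$ there is $z\in S$ with*
$$\langle u-z,J(p-z)\rangle\le0\qquad(p\in S). \tag{6}$$
*Then $z$ is unique, and $u\mapsto z$ is the only sunny nonexpansive retraction from $C$ onto $S$.*

*Proof.* If $z,z'$ correspond to $u,u'$, adding the two inequalities gives $\|z-z'\|^2\le\langle u-u',J(z-z')\rangle$. So $u\mapsto z$ is well defined and nonexpansive. It fixes the points of $S$. It is sunny because (6) persists when $u-z$ is multiplied by $\lambda\ge0$.

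Conversely, let $Q$ be a sunny nonexpansive retraction onto $S$ and let $z=Qu$. Then $\|z-p\|^2\le\|z-p+t(u-z)\|^2$ for $p\in S$ and $t\in[0,1]$. Differentiating at $t=0$ gives (6). □

**Lemma 2.4.** *Let $A$ be accretive, $r\ge\varepsilon>0$ and $y=J_r^Ax$.*

(a) *If $0\in Ap$, then $\|y-p\|\le\|x-p\|$ and $\|y-p\|\le\|\frac{x+y}2-p\|$.*

(b) *If $v\in R(I+\varepsilon A)$, then $\|y-J_\varepsilon^Av\|\le\|y-v\|+\|x-y\|$.*

*Proof.* We have $(x-y)/r\in Ay$. For $\xi\in Aw$ and $s\ge0$, pairing with $J(y-w)$ and using accretivity gives
$$\|y-w\|\le\Big\|y-w+s\Big(\frac{x-y}r-\xi\Big)\Big\|. \tag{7}$$
For (a), take $w=p$, $\xi=0$ and $s=r$ or $s=r/2$. For (b), take $w=J_\varepsilon^Av$, $\xi=(v-w)/\varepsilon$ and $s=\varepsilon$. The right side of (7) is then $\|y-v+\frac\varepsilon r(x-y)\|$. □

## 3. Main results

**Theorem 3.1.** *Let $X$ be a uniformly convex Banach space whose norm is uniformly Gâteaux differentiable (for instance, a uniformly convex and uniformly smooth space). Let $C\subset X$ be nonempty, closed and convex, and let $A_1,\dots,A_m$ be accretive operators with*
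$$D(A_i)\subset C\subset\bigcap_{r>0}R(I+rA_i)\quad(i=1,\dots,m),\qquad S:=\bigcap_{i=1}^mA_i^{-1}0\ne\emptyset.$$
*Assume* (i) *and* (ii). *Then there is a unique sunny nonexpansive retraction $Q_S$ from $C$ onto $S$, and for all $x_0,u\in C$ the sequence* (1) *converges strongly to $Q_Su$.*

*Proof.* **Step 1. Three estimates.** Put
$$y_n^0=x_n,\qquad y_n^i=J_{i,n}y_n^{i-1},\qquad y_n=y_n^m,\qquad d_n=\max_{1\le i\le m}\|y_n^i-y_n^{i-1}\|,$$
so that $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$. By Lemma 2.4(a), no resolvent increases the distance to a point of $S$. Thus
$$\|y_n-p\|\le\|x_n-p\|\qquad(p\in S). \tag{8}$$
Fix $q\in S$ and $R>\max\{\|u-q\|,\|x_0-q\|\}$. By induction, all $x_n$ and $y_n^i$ lie within distance $R$ of $q$, and so $d_n\le2R$. With $g=g_R$, Lemmas 2.4(a) and 2.2(a) give
$$\|y_n^i-q\|^2\le\tfrac12\|y_n^{i-1}-q\|^2+\tfrac12\|y_n^i-q\|^2-g(\|y_n^i-y_n^{i-1}\|).$$
Summing over $i$, we get
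$$\|y_n-q\|^2\le\|x_n-q\|^2-g(d_n). \tag{9}$$
Finally, $\|y_n-y_n^i\|\le(m-1)d_n$, so Lemma 2.4(b) gives, with $K=2m$,
$$\|y_n-J_\varepsilon^{A_i}v\|\le\|y_n-v\|+Kd_n\qquad(v\in C,\ i=1,\dots,m). \tag{10}$$

**Step 2. $L(d_n)=0$.** Let $0<\eta<R$. For all large $n$,
$$(1-\alpha_n)g(d_n)\ge\alpha_n(d_n/\eta-1).$$
Indeed, the right side is nonpositive if $d_n\le\eta$. Otherwise the left side is at least $(1-\alpha_n)g(\eta)$, which tends to $g(\eta)>0$, while the right side tends to $0$. By (9) and the convexity of $\|\cdot\|^2$, for large $n$,
$$\|x_{n+1}-q\|^2+\alpha_nd_n/\eta\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n(R^2+1).$$
Lemma 2.1 gives $L(d_n)\le\eta(R^2+1)$, and $\eta$ is arbitrary.

**Step 3. A common zero.** Define
$$\Phi(v)=L(\|x_{n+1}-v\|^2),\qquad v\in C.$$
Since $\{x_n\}$ is bounded, (5) shows that $\Phi$ is Lipschitz on bounded sets, and $\Phi(v)\to\infty$ as $\|v\|\to\infty$. By Lemma 2.2(a), for each bounded subset of $C$ there is $\rho>0$ such that, on this subset,
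$$g_\rho(\|v-w\|)\le\tfrac12\Phi(v)+\tfrac12\Phi(w)-\Phi\big(\tfrac{v+w}2\big).$$
Hence every minimizing sequence is Cauchy, and $\Phi$ has exactly one minimizer $z\in C$.

Fix $i$ and let $w=J_\varepsilon^{A_i}z\in C$. By (10), boundedness and $x_{n+1}-y_n\to0$, there is a constant $K'\ge0$ with
$$\|x_{n+1}-w\|^2\le\|x_{n+1}-z\|^2+K'd_n+o(1).$$
Step 2 and (5) give $\Phi(w)\le\Phi(z)$. So $w=z$, that is, $0\in A_iz$. Thus $z\in S$.

**Step 4. Convergence.** For $p\in S$ write $a_n=\|x_n-p\|^2$ and $b_n=\langle u-p,J(x_{n+1}-p)\rangle$. By (8),
$$a_{n+1}=\alpha_nb_n+(1-\alpha_n)\langle y_n-p,J(x_{n+1}-p)\rangle\le\alpha_nb_n+(1-\alpha_n)\frac{a_n+a_{n+1}}2,$$
which rearranges to
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n(2b_n-a_{n+1}). \tag{11}$$
Take $p=z$. For $t\in(0,1)$ put $v_t=z+t(u-z)\in C$ and $c_n=\|x_{n+1}-v_t\|^2$. Apply Lemma 2.2(b) with $h=z-u$, on a ball containing all $x_{n+1}-z$. It gives
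$$2tb_n\le a_{n+1}-c_n+t\omega(t),$$
where $\omega(t)$ does not depend on $n$ and tends to $0$ as $t\downarrow0$. Multiplying (11) by $t$ and inserting this bound, we obtain
$$ta_{n+1}+\alpha_nc_n\le(1-\alpha_n)ta_n+\alpha_n\big[(1-t)a_{n+1}+t\omega(t)\big].$$
Now $L(c_n)=\Phi(v_t)$ and $L(a_{n+1})=\Phi(z)$. The two conclusions of Lemma 2.1(b) therefore read
$$\max\big\{\Phi(v_t),\ t\limsup a_n\big\}\le(1-t)\Phi(z)+t\omega(t). \tag{12}$$
Since $\Phi(z)\le\Phi(v_t)$, it follows that $\Phi(z)\le\omega(t)$ for every $t\in(0,1)$, so $\Phi(z)=0$. Then (12) gives $\limsup a_n\le\omega(t)$ for every $t\in(0,1)$. Hence $x_n\to z$.

**Step 5. The limit.** For arbitrary $p\in S$ we now have $a_n\to\|z-p\|^2$ and $b_n\to\langle u-p,J(z-p)\rangle$. Lemma 2.1, applied to (11) with $c_n=0$, gives
$$\|z-p\|^2\le2\langle u-p,J(z-p)\rangle-\|z-p\|^2,$$
which is (6). Since $u\in C$ was arbitrary, Lemma 2.3 shows that $Q_S$ exists, is unique and satisfies $Q_Su=z$. □

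The term $-\alpha_na_{n+1}$ in (11) is discarded in the usual form of this estimate. Keeping it produces the factor $1-t$ in (12), which forces $\Phi(z)=0$.

The next result is [12, Theorem 3.2]. Only Step 1 has to be changed.

**Theorem 3.2.** *Let $X=H$ be a Hilbert space, and let $C$, $A_i$, $S$, $\{\alpha_n\}$ and $\{r_{i,n}\}$ be as in Theorem 3.1. Assume also that*

(iii) *$\{\beta_{i,n}\}\subset(0,2)$ and $0<\liminf_n\beta_{i,n}\le\limsup_n\beta_{i,n}<2$ for each $i$.*

*Let $x_0,u\in C$, and suppose that* (2) *is well defined, that is, $y_n^{i-1}\in R(I+r_{i,n}A_i)$ for all $i,n$. Then $\{x_n\}$ converges strongly to the metric projection $P_Su$.*

*Proof.* Put
$$w_n^i=J_{i,n}y_n^{i-1},\qquad y_n=y_n^m,\qquad d_n=\max_i\|w_n^i-y_n^{i-1}\|,\qquad\kappa=\inf_{i,n}\beta_{i,n}(2-\beta_{i,n}).$$
By (iii), $\kappa>0$. For $p\in S$, monotonicity gives $\langle y_n^{i-1}-w_n^i,w_n^i-p\rangle\ge0$. Expanding the square, we get
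$$\|y_n^i-p\|^2\le\|y_n^{i-1}-p\|^2-\beta_{i,n}(2-\beta_{i,n})\|w_n^i-y_n^{i-1}\|^2.$$
This yields (8), and (9) with $g(s)=\kappa s^2$. With $q$ and $R$ as before, all $x_n$, $y_n^i$ and $w_n^i$ lie within distance $R$ of $q$, so $d_n\le2R$. Since $\|y_n-w_n^i\|\le(2m+1)d_n$, Lemma 2.4(b) gives (10) with $K=4m+3$.

The derivation of $x_n\to z\in S$ and of (6) in Steps 2–5 uses only these facts and the relation $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$. It does not require $x_n\in C$. Finally, (6) implies $\|u-p\|^2\ge\|u-z\|^2+\|z-p\|^2$ for $p\in S$, so $z=P_Su$. □

**Remark 3.3.** The scheme (2) is automatically well defined if all $\beta_{i,n}\le1$, or if all resolvents are defined on the whole of $H$. In general this has to be assumed, as it is tacitly in [12]. For example, let $H=\mathbb R$ and $C=[0,1]$, and let $A_1=A_2$ have graph $\{0\}\times[0,\infty)$. Then $x_0=1$ and $\beta_{1,0}=3/2$ give $y_0^1=-1/2$, where $J_{2,0}$ is not defined.

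## 4. Application and numerical example

The convex feasibility problem corresponds to taking normal cones for the operators $A_i$. This recovers [12, Theorem 4.1].

**Theorem 4.1.** *Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space $H$ with $S=\bigcap_iC_i\ne\emptyset$, and assume* (i) *and* (iii). *For all $x_0,u\in H$, the scheme* (2) *with $P_{C_i}$ in place of $J_{i,n}$ converges strongly to $P_Su$.*

*Proof.* For $x\in C_i$ let
$$A_ix=\{\xi\in H:\langle\xi,v-x\rangle\le0\text{ for all }v\in C_i\},$$
and let $A_ix=\emptyset$ otherwise. Then $A_i$ is monotone, $A_i^{-1}0=C_i$, and $J_r^{A_i}=P_{C_i}$ on all of $H$ for every $r>0$. Apply Theorem 3.2 with $C=H$ and $r_{i,n}=1$. □

Here is an over-relaxed example in which the iterates can be computed exactly. In $\mathbb R^2$ take
$$C_1=\mathbb R\times\{0\},\qquad C_2=(-\infty,0]\times\mathbb R,\qquad x_0=u=(1,1),$$
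with $\alpha_n=1/(n+2)$, $\beta_{1,n}=3/2$ and $\beta_{2,n}=1$. The two inner steps of (2) send $(s,t)$ to $(\min\{s,0\},-t/2)$. Induction gives
$$x_n=\frac1{n+1}\Big(1,\ \frac{2+(-1/2)^n}{3}\Big).$$
Thus $x_1=(\frac12,\frac14)$, $x_2=(\frac13,\frac14)$, $x_3=(\frac14,\frac5{32})$, and $x_n\to(0,0)=P_Su$. The function of Step 3 is $\Phi(v)=\|v\|^2$.

## 5. Conclusions

We have proved the main theorem of [12], under hypotheses no stronger than the original ones, by minimizing a single convex function. The proof uses the definitions, the completeness of $X$ and the elementary lemmas of Section 2. It needs no implicit path, no inequality of the form (3), no selection of indices and no theory of strongly nonexpansive sequences, and it does not replace them by Banach limits or weak compactness. Uniform convexity is used in Steps 1 and 3, so we make no claim about the more general spaces covered by [2, Theorem 3.1].
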